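# It Is NP-Hard to Secure More Than Half of the Saving of Partitioned Sampling

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Partitioned sampling groups people with correlated opinions and polls each group separately. Huang, Li and Chen left open whether finding the best partition is hard when the correlations come from their Voter model with Innate Opinions. We answer this question in terms of the *saving*, the relative reduction in expected sample variance against naive sampling. When the sample size is part of the input, it is NP-hard to guarantee any fixed fraction above 1/2 of the optimal saving, even with a small constant additive error. This holds on undirected, unweighted networks whose nodes all have the same parameters.

We also show that this limit is nearly attained. Given the pairwise disagreement probabilities of any opinion distribution, a randomized polynomial-time algorithm secures 3/7 of the optimal saving in expectation, up to any fixed additive error. If groups may be polled with probability less than one, with the budget bounding the expected number of interviews, the fraction rises to 1/2 and matches the lower bound. For ordinary partitions, the gap between 3/7 and 1/2 remains open.

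**Keywords:** sampling, voter model, social networks, hardness of approximation

## 1. INTRODUCTION

Interviews are expensive, and two interviews with people who usually agree carry little more information than one. Huang, Li and Chen [12, 13] turned this observation into the *Optimal Partitioned Sampling (OPS)* problem. They compute opinion correlations in the *Voter model with Innate Opinions (VIO)* and seek the partition that minimizes the expected sample variance for a budget of $r$ interviews. Their hardness result concerns arbitrary edge weights, which need not arise from opinions. They leave the hardness of OPS itself as an open question [12, Section 4].

The practical value of a partition is what it saves over naive sampling. The experiments in [12] save about 14% of the sample on a real network, but the guarantees there say little about savings. The greedy algorithm is only shown to be essentially no worse than naive sampling. For the semidefinite algorithm, note that a partition with saving $\sigma$ cuts a fraction $1-(1-\sigma)/r$ of the disagreement weight. The Max-$r$-Cut ratio of Frieze and Jerrum [10] therefore certifies a saving of only $O(\log r/r)$, even if the best partition has zero variance.

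In this paper, we ask how much of the optimal saving $\sigma^*$ can be found efficiently. We first write the saving as a correlation gain minus an imbalance penalty (Section 2). We then construct VIO networks whose gains encode a covering problem (Section 3). Finally, we round a linear program while keeping the penalty under control (Section 4).

Our contributions, with $r$ part of the input, are as follows.

(a) For every $\gamma>1/2$ there is $\delta>0$ such that securing a saving of $\gamma\sigma^*-\delta$ is NP-hard under the VIO model. In particular, OPS has no polynomial-time approximation scheme unless P = NP.

(b) For every fixed $\varepsilon>0$, an expected saving of $\frac37\sigma^*-\varepsilon$ can be secured in randomized polynomial time.

(c) If fractional sample allocations are allowed, $\frac12\sigma^*-\varepsilon$ can be secured in the same sense, and (a) still applies.

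**Related work.** OPS is a special case of min-sum clustering, for both metrics and squared Euclidean distances. Approximation schemes exist for fixed $r$ [9, 15]. For general $r$ there are multiplicative approximations of the cost [2, 3], but a factor $\alpha$ certifies no saving when $\sigma^*\le1-1/\alpha$. Min-sum clustering is NP-hard to approximate within 1.415 in general metrics [6] and within 1.056 for squared Euclidean distances [15]. Those reductions do not construct voter models. The saving is an advantage over a random assignment in the sense of [11]. Its gain term is the kernel clustering objective of Khot and Naor [16], which has no imbalance penalty.

Our reduction starts from the coverage gap of Feige [7], in the form used by Feige, Lovász and Tetali [8] and later in [6]. The constant 1/2 appears in the work of Cardinal and Dumeunier [5] on set covers that maximize a sum of squared part sizes. Our part is to realize that objective through opinion dynamics, and to show that mixing groups, unbalancing them and allocating fractionally do not help. Our algorithms use the candidate centers of Inaba, Katoh and Imai [14] and first-come rounding in the style of Kleinberg and Tardos [17]. The new ingredient is the treatment of the imbalance penalty.

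## 2. OPINION MODEL AND THE SAVING OF A PARTITION

The population is $V=\{1,\dots,n\}$, with random opinions $f_i\in\{0,1\}$ and average $\bar f$. The budget is $r\le n$. We assume that $v=\mathbb E[\bar f(1-\bar f)]>0$.

In the VIO model, innate opinions are i.i.d. with mean $\mu\in(0,1)$. Node $i$ updates at Poisson rate $\lambda_i$. It returns to its innate opinion with inward probability $p_i>0$, and otherwise copies a neighbor chosen in proportion to edge weight. The $f_i$ are the steady-state opinions.

A *walker* at $i$ moves at rate $\lambda_i$. She is absorbed at $i$ with probability $p_i$, and otherwise steps to a neighbor chosen in the same way. By [12, Theorem 1], the correlation $c_{ij}$ of $f_i$ and $f_j$ is computable in polynomial time and equals the probability that coalescing walkers from $i$ and $j$ are absorbed at the same node. Equivalently, it is the probability that two independent walkers meet or are absorbed at the same node.

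A partition $\mathcal P=\{(V_k,r_k)\}$ allocates $r_k\ge1$ samples to component $V_k$, with $\sum_k r_k=r$. Its estimate $\hat f$ weights the component sample means by $|V_k|/n$. It is *complete* if every $r_k=1$. As in [13], we sample with replacement, so naive sampling has expected sample variance $v/r$. Section 5 treats sampling without replacement.

**Definition 1.** *The saving of $\mathcal P$ is*
$$\sigma(\mathcal P)=1-\frac{\mathbb E_M[\mathrm{Var}_S(\hat f)]}{v/r},$$
*where the subscripts refer to model and sampling randomness. We write $\sigma^*$ for the largest saving of a partition.*

We also consider allocations smaller than one, implemented by Poisson sampling and a difference estimator [19].

**Definition 2.** *A fractional partition consists of components $V_k$ partitioning $V$, allocations $x_k\in(0,1]$, and an integer pilot size $r_0\ge1$, with $r_0+\sum_kx_k\le r$. Its estimate is*
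$$\hat f=g+\sum_k\frac{|V_k|I_k}{n\,x_k}\,(f_{i_k}-g).$$
*Here $g$ is the mean of $r_0$ naive samples, $I_k$ is Bernoulli with mean $x_k$, and $i_k$ is uniform in $V_k$, all independently. Its saving is defined as above.*

If all $x_k=1$, then $g$ cancels and we omit the pilot. Complete partitions are thus a special case. The benchmark $\sigma^*$ always refers to ordinary partitions.

Regard random variables as vectors in $L^2$, and put
$$\Phi_i=\frac{r(f_i-\bar f)}{n\sqrt v},\quad m_i=\frac rn,\quad q_i=\frac{\|\Phi_i\|^2}{m_i},\quad w_i=\frac{m_i+q_i}2,\quad \Psi_i=\Big(\Phi_i,\frac{m_i-q_i}2\Big).$$
Since $\sum_i\Phi_i=0$, all inner products are determined by the probabilities $\mathbb P[f_i\ne f_j]$. We extend these quantities linearly to $z\in\mathbb R^n$, so that $w(z)=\sum_i z_iw_i$, and identify sets with their indicator vectors. We call $w(z)$ the *weight* of $z$, and write
$$\|z\|_w=\sum_i|z_i|w_i,\qquad B(z)=\frac12\sum_{i,j}z_iz_j\|\Phi_i-\Phi_j\|^2 .$$

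**LEMMA 1.** *(a) We have $w(\mathbf 1)=r$, $\Psi(\mathbf 1)=0$, $\|\Psi_i\|=w_i$, and $B(z)=w(z)^2-\|\Psi(z)\|^2$.*

*(b) A fractional partition gives an unbiased estimate, and*
$$r(1-\sigma(\mathcal P))=\sum_k\left[B(V_k)+m(V_k)\Big(q(V_k)+\frac{m(V_k)}{r_0}\Big)\Big(\frac1{x_k}-1\Big)\right].\tag{1}$$
*For a complete partition, the right side is $\sum_kB(V_k)$.*

*(c) The value $\sigma^*\in[0,1]$ is attained by a complete partition.*

For a complete partition, the lemma gives
$$r\,\sigma(\mathcal P)=\sum_k\Big[\|\Psi(V_k)\|^2-(w(V_k)-1)^2\Big].$$
The first term rewards correlation inside a component, and the second penalizes unequal weights. All proofs are in Appendix A.

## 3. HARDNESS OF THE OPS PROBLEM

The following form of the coverage gap is essentially from [7, 8]. We include a proof because we need its regularity properties.

**LEMMA 2.** *For every $\eta\in(0,1)$ there is an integer $d\ge2$ for which the following problem is NP-hard. The input is an integer $K$ and a family of nonempty subsets of a set $U$, with repetitions allowed. Each set has size at most $|U|/K$, and each element lies in exactly $d$ sets. Distinguish between:*

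- *Yes: some $K$ sets partition $U$.*
- *No: for every $J$, any $J$ sets leave at least a fraction $e^{-J/K}-\eta$ of $U$ uncovered.*

Large overlaps between sets would create unwanted correlations, so we dilute them with a large constant $D$. Our network is bipartite. It has a *follower* $(u,a)$ for each $u\in U$ and $a\in[D]^d$, and a *hub* $(S,b)$ for each set $S$ and $b\in[D]$. If $S$ is the $j$-th set containing $u$, then $(u,a)$ is adjacent to $(S,a_j)$. Every node has rate 1 and inward probability $p$. Set
$$r=KD,\qquad M=|U|D^{d-1}/K,$$
and let $\mathcal N(i)$ be the neighborhood of $i$. The construction has these properties:

- There are $rM$ followers, each of degree $d$, and at most $(d/D)rM$ hubs.
- Every hub has degree between $D$ and $M$.
- Distinct hubs satisfy $|\mathcal N(\ell)\cap\mathcal N(\ell')|\le|\mathcal N(\ell)|/D$.

**LEMMA 3.** *In the Yes case, the neighborhoods of some $r$ hubs partition the followers. In the No case, any disjoint sets $T_1,T_2,\dots$, each contained in the neighborhood of a hub, satisfy*
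$$\sum_j(|T_j|/M)^2\le(\tfrac12+2\eta)r.$$

Although influence flows in both directions, the correlation of two followers essentially counts their common hubs.

**LEMMA 4.** *There is $\rho>0$, depending only on $p$ and $d$, such that all distinct followers $i,j$ satisfy*
$$0\le c_{ij}-\rho\,|\mathcal N(i)\cap\mathcal N(j)|\le\frac4{p^2D}.$$

Thus the neighborhood of a hub of degree $M$ gains about $\rho$, and a fraction $t$ of it gains about $\rho t^2$. This leads to our main result.

**THEOREM 1.** *For every rational $p\in(0,1)$ and every $\varepsilon\in(0,1)$, there is $\sigma_0>0$ such that the following is NP-hard. Given a budget $r$ and an undirected, unweighted VIO network with all $p_i=p$ and all $\lambda_i=1$, distinguish between:*

- *Yes: some complete partition has saving at least $\sigma_0$.*
- *No: every partition, ordinary or fractional, has saving at most $(\frac12+\varepsilon)\sigma_0$.*

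**COROLLARY 1.** *For every such $p$ and every $\gamma>1/2$, there is $\delta>0$ with the following property. Unless P = NP, no polynomial-time algorithm always finds an ordinary or fractional partition of these networks with saving at least $\gamma\sigma^*-\delta$. Unless NP = RP, no randomized one does so in expectation. Moreover, OPS has no polynomial-time approximation scheme unless P = NP.*

## 4. APPROACHING THE LIMIT

In this section the opinion distribution is arbitrary. The input consists of $r$ and the probabilities $\mathbb P[f_i\ne f_j]$.

### 4.1 Relaxation and Random Pieces

**LEMMA 5.** *For fixed $\varepsilon>0$, one can find in polynomial time coefficients $y_C\ge0$ on polynomially many sets $C\subseteq V$, possibly including the empty set, such that*
$$\sum_Cy_C\mathbf 1_C=\mathbf 1,\qquad\sum_Cy_C=r,\qquad\sum_Cy_CB(C)=(1-\hat\sigma)r,\qquad\hat\sigma\ge\sigma^*-\varepsilon.$$
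*If $r$ is also bounded, one can find a complete partition with saving at least $\sigma^*-\varepsilon$.*

Both algorithms convert this solution into coefficients $y_u$ on vectors $u\in[0,1]^n$ of weight at most $W=\lceil r^{1/6}\rceil$, with $\sum_uy_uu=\mathbf 1_{V'}$ for some $V'\subseteq V$. Let $N=\sum_uy_u$.

To *draw pieces*, choose $u_1,u_2,\dots$ independently with probabilities $y_u/N$. Using coordinatewise products, set
$$F_1=\mathbf 1_{V'},\qquad P_k=u_kF_k,\qquad F_{k+1}=F_k-P_k,\qquad s_k=(1-1/N)^{k-1}.$$

**LEMMA 6.** *We have $\mathbb EF_k=s_k\mathbf 1_{V'}$ and $\mathbb E[P_k\mid u_k]=s_ku_k$. Changing one draw changes $P_1,\dots,P_L,F_{L+1}$ by at most $4W$ in total, measured in $\|\cdot\|_w$.*

For a target weight $\tau\ge0$, define the net gain
$$G_\tau(u)=\|\Psi(u)\|^2-(w(u)-\tau)^2=2\tau w(u)-\tau^2-B(u).$$
A piece with mean $su$ keeps at least a fraction $s^2$ of the gain of $u$ on average. However, it may keep a fraction $s$ of the penalty, and gain and penalty may almost cancel. The next lemma resolves this by supplying a weight $\tau+e(P)$ to which the piece can safely be filled.

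**LEMMA 7.** *Let $s\in[0,1]$ and $u\ge0$, and suppose that $w(u)\le\tau+\|\Psi(u)\|$. For $0\le P\le u$, define*
$$e(P)=\begin{cases}s\,(w(u)-\tau),&w(u)\le\tau,\\[4pt](w(u)-\tau)\dfrac{\langle\Psi(P),\Psi(u)\rangle}{\|\Psi(u)\|^2},&w(u)>\tau.\end{cases}$$
*Then $w(P)-\tau\le e(P)\le w(P)$, and $e$ is 1-Lipschitz in $\|\cdot\|_w$. If $P$ is random with $\mathbb EP=su$, then*
$$\mathbb E\,e(P)=s(w(u)-\tau),\qquad\mathbb E\big[\|\Psi(P)\|^2-e(P)^2\big]\ge s^2G_\tau(u).$$

### 4.2 Complete Partitions

The first algorithm draws $r$ pieces and fills them with the uncovered population.

**Algorithm 4.1** Draw and Fill

**Require:** The coefficients $y_C$ of Lemma 5.

1. Let $t_C=\max\{1,\sqrt{B(C)},w(C)/W\}$. Replace $C$ by the vector $\mathbf 1_C/t_C$, with coefficient $t_Cy_C$.
2. Draw $P_1,\dots,P_r$. Let $e_k=e(P_k)$, using $u=u_k$, $s=s_k$ and $\tau=1$.
3. Set $c=(1-r/N)\frac1r\sum_{k\le r}s_k$, $\;a_k=1+c+e_k-w(P_k)$, and $A=\sum_ka_k$.
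4. If $A\ge r/8$, set $z_k=P_k+(a_k/A)F_{r+1}$. Otherwise set $z_k=\mathbf 1/r$.
5. **Output:** Independently put each node $i$ in component $k$ with probability $(z_k)_i$.

If some components are empty, we split others until there are $r$. This cannot increase $\sum_kB(V_k)$.

**THEOREM 2.** *For every fixed $\varepsilon>0$, a randomized polynomial-time algorithm finds a complete partition with expected saving at least $\frac37\sigma^*-\varepsilon$.*

### 4.3 Fractional Partitions

With fractional allocations, we need not stop after $r$ pieces. Write $a_+=\max\{a,0\}$, and define
$$h_\tau(P)=\|\Psi(P)\|^2-(w(P)-\tau)_+^2 .$$

**Algorithm 4.2** Draw and Allocate

**Require:** The coefficients $y_C$ of Lemma 5.

1. Make each node of $H=\{i:w_i>W\}$ a singleton component.
2. Greedily split each $C\setminus H$ into between 1 and $1+2w(C)/W$ sets of weight at most $W$, each with coefficient $y_C$.
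3. Draw $L=\lceil N\ln N\rceil$ pieces. Nonempty pieces become components, and uncovered nodes become singletons.
4. Set $r_0=\lceil\sqrt r\rceil$ and $\tau=2$. Break every piece with $h_2(P)<0$ into singletons. From now on, a component $S$ has allocation $\min\{1,w(S)/\tau\}$.
5. Decrease $\tau$. Whenever $h_\tau(P)$ is about to become negative, break $P$ into singletons, one piece at a time. Stop at $\tau=0$, or when continuing would raise the total allocation above $r-r_0$.
6. **Output:** The components, their allocations, and $r_0$.

**THEOREM 3.** *For every fixed $\varepsilon>0$, a randomized polynomial-time algorithm finds a fractional partition with expected saving at least $\frac12\sigma^*-\varepsilon$.*

By Corollary 1, the constant $\frac12$ cannot be increased unless NP = RP.

## 5. DISCUSSION

**Sampling without replacement.** The original formulation [12] samples without replacement. A component then contributes at least $B(V_k)/r_k-B(V_k)/|V_k|$ to $r(1-\sigma)$, instead of $B(V_k)/r_k$. Since $B(S)\le m(S)q(S)$, the saving changes by at most $r/n$. The naive variance changes by the factor $(n-r)/(n-1)$. Our networks have $r/n\le1/D$ with $D$ arbitrarily large, so the hardness results hold for that formulation too.

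**Scope.** The constant $\sigma_0$ is independent of the network size, but it is small. The exponents of our running times depend on $\varepsilon$, and we do not propose the algorithms as practical replacements for the greedy heuristic. The proof of Theorem 2 uses only that the $\Phi_i$ are centered Euclidean vectors. It therefore also applies to the advantage over a random partition in squared Euclidean min-sum clustering.

## 6. CONCLUSION AND FUTURE WORK

OPS is hard under the VIO model, even on undirected networks of identical agents. Unless NP = RP, the fraction of the optimal saving that can be secured efficiently, up to an arbitrarily small additive error, is exactly 1/2 with fractional allocations. With ordinary partitions it lies between 3/7 and 1/2, and we have not closed this gap. Doing so by our method would require packing pieces of random sizes into $r$ components without losing their gains. It is also open whether the additive error can be removed from Theorems 2 and 3.

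## APPENDIX

## A. MATHEMATICAL PROOFS

**Proof of Lemma 1.** (a) Since $\frac1n\sum_i(f_i-\bar f)^2=\bar f(1-\bar f)$, we have $q(\mathbf 1)=m(\mathbf 1)=r$. Expanding the square gives $B(z)=m(z)q(z)-\|\Phi(z)\|^2$. The claims follow from $\Phi(\mathbf 1)=0$ and $mq=(\frac{m+q}2)^2-(\frac{m-q}2)^2$.

(b) With $\omega_k=|V_k|I_k/(nx_k)$,
$$\hat f-\bar f=\sum_k\omega_k(f_{i_k}-\bar f)+(g-\bar f)\Big(1-\sum_k\omega_k\Big).$$
For fixed opinions, the two terms have mean zero and are uncorrelated. Their expected variances, multiplied by $r^2/v$, are
$$\sum_k\Big[\frac{m(V_k)q(V_k)}{x_k}-\|\Phi(V_k)\|^2\Big]\quad\text{and}\quad\frac1{r_0}\sum_km(V_k)^2\Big(\frac1{x_k}-1\Big).$$
Adding them gives (1).

(c) A component with $r_k$ samples contributes $B(V_k)/r_k$ to $r(1-\sigma)$. This is also its expected contribution after assigning its nodes independently and uniformly to $r_k$ parts. Empty parts can be eliminated by further splitting. Finally, the partition $\{(V,r)\}$ has saving zero. □

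**Proof of Lemma 2.** We use the hardness of Label Cover [1, 18], in the regular form obtained from [7]. For every $\kappa>0$, there are finite alphabets $\Sigma,\Gamma$ for which the following is NP-hard. The input is a biregular bipartite graph with a map $\pi_e:\Sigma\to\Gamma$ on each edge. A labeling satisfies $e$ if $\pi_e$ sends its left label to its right label. One must distinguish instances in which all edges can be satisfied from those in which at most a fraction $\kappa$ can.

Let $K$ be the number of left vertices, and fix an integer $h$. An element of $U$ consists of a right vertex, a sequence $e_1,\dots,e_h$ of edges at that vertex (repetitions allowed), and a function $\xi:\Gamma\to[h]$. Let $a_j$ be the left endpoint of $e_j$. For each left vertex $a$ and label $\alpha$, take the set of elements for which
$$a_j=a\quad\text{and}\quad\xi(\pi_{e_j}(\alpha))=j\qquad\text{for some }j.$$
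Discard empty sets. For a uniform element, each $a_j$ is uniform, so each set has size at most $|U|/K$. Each element lies in at most $d=h|\Sigma|$ sets.

A satisfying labeling selects $K$ sets. They cover $U$: if the right vertex has label $\beta$, use $j=\xi(\beta)$. By their sizes, they partition $U$.

In the No case, choose $J=tK$ sets. We may assume $t\le T=\ln(1/\eta)$. Let $L_a$ be the list of labels chosen at $a$. If the projected lists $\pi_{e_j}(L_{a_j})$ are pairwise disjoint, a random $\xi$ leaves the element uncovered with probability at least $(1-1/h)^{\sum_j|L_{a_j}|}$. By Jensen's inequality, the uncovered fraction is at least
$$(1-1/h)^{ht}-\mathbb P[\text{two projected lists intersect}].$$

Some $|L_{a_j}|$ exceeds $\Lambda$ with probability at most $hT/\Lambda$. For fixed $j\ne j'$, the probability that both lists have size at most $\Lambda$ and their projections intersect is at most $\Lambda^2\kappa$. To see this, label each left vertex uniformly from its list. Label each right vertex by projecting an independent uniform list entry along a random incident edge. Use arbitrary labels for empty lists. In expectation, the satisfied fraction is at least the probability in question divided by $\Lambda^2$.

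The uncovered fraction is therefore at least $(1-1/h)^{ht}-hT/\Lambda-h^2\Lambda^2\kappa$. Choosing $h$, $\Lambda$ and $\kappa$ in this order makes it at least $e^{-t}-\eta/2$ for all $t\le T$.

Finally, replicate all elements equally until $|U|\ge2KT/\eta$, and add singleton sets until every element lies in exactly $d$ sets. Any $KT$ singletons cover at most a fraction $\eta/2$. □

**Proof of Lemma 3.** In the Yes case, take all $D$ hubs of each set in the partition.

In the No case, choose $J$ hubs, and let $\theta_S$ be the fraction of the hubs of $S$ that are chosen. The fraction of followers adjacent to none of them is
$$\frac1{|U|}\sum_u\prod_{S\ni u}(1-\theta_S).$$
This equals the expected uncovered fraction of $U$ when each $S$ is selected independently with probability $\theta_S$. The expected number selected is $J/D$. By Lemma 2 and Jensen's inequality, the fraction is at least $e^{-J/r}-\eta$.

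Put $t_j=|T_j|/M\le1$. For $\theta\in(0,1)$, let $J$ be the number of $t_j$ exceeding $\theta$. Then
$$\sum_j(t_j-\theta)_+\le r(1-e^{-J/r}+\eta)-\theta J\le r(1-\theta+\theta\ln\theta+\eta).$$
Now integrate over $\theta$, using $t^2=2\int_0^1(t-\theta)_+\,d\theta$. □

**Proof of Lemma 4.** Run independent walkers from $i$ and $j$. The first hub that a walker visits is her *home*. She *strays* when she first reaches another hub. Let $\mathcal E$ be the event that the walkers have the same home and either meet there or are both absorbed there, in each case without having strayed.

Every follower has degree $d$. Hence, given her home, the law of a walker's times at home and of her absorption there, up to straying, depends only on $p$ and $d$. It follows that $\mathbb P[\mathcal E]=\rho|\mathcal N(i)\cap\mathcal N(j)|$ for some $\rho=\rho(p,d)>0$. This proves the lower bound.

For the upper bound, condition on the set $Z$ of nodes visited by one walker. We have $\mathbb E|Z|\le1/p$. Call a departure of the other walker from a hub *bad* if she steps to a follower in $Z$, or if her next hub is a different hub that lies in $Z$. Each alternative has probability at most $|Z|/D$, and the expected number of departures is at most $1/p$. Counting both roles, a bad departure occurs with probability at most $4/(p^2D)$.

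Suppose that none occurs. Since $i\ne j$, the trajectories share no follower. Also, neither walker visits a shared hub once she has strayed, since her most recent change of hub would have been bad. So if the walkers meet or are absorbed at the same node, then $\mathcal E$ holds. □

**Proof of Theorem 1.** Take $\eta=\varepsilon/8$, which fixes $d$ and $\rho$. Below, $o(1)$ tends to zero as $D\to\infty$, uniformly over instances and partitions.

For a follower $i$, the sum of $|\mathcal N(i)\cap\mathcal N(j)|$ over followers $j$ is at most $dM\le dn/D$. Hubs form an $o(1)$ fraction of the nodes. By Lemma 4, the average $\bar c_i=\frac1n\sum_jc_{ij}$ is $o(1)$ for every follower, and so is the overall average $\bar c$. We have
$$v=\mu(1-\mu)(1-\bar c),\qquad\mathbb E(f_i-\bar f)^2=\mu(1-\mu)(1-2\bar c_i+\bar c).$$
Thus $m_i$ and $q_i$ are both $(1+o(1))/M$ for followers. Also, every $S\subseteq V$ satisfies
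$$B(S)=\frac{1+o(1)}{M^2}\sum_{i,j\in S}(1-c_{ij}).\tag{2}$$

*Yes case.* Take the $r$ neighborhoods from Lemma 3, each of size $M$, and distribute the hubs evenly among them. Each receives $o(M)$ hubs. Two followers in the same component have correlation at least $\rho$. By (2), $B(V_k)\le1-\rho+o(1)$, so the saving is at least $\rho-o(1)$.

*No case.* By Lemma 1(c), it suffices to treat fractional partitions, including complete ones. Deleting the hubs and the pilot term only decreases the right side of (1).

Let $S$ be the set of followers in one component, and let $x$ be its allocation. Put $z=|S|/M$ and $z_\ell=|S\cap\mathcal N(\ell)|/M$ for each hub $\ell$. Then $\sum_\ell z_\ell=dz$, and Lemma 4 gives
$$\frac1{M^2}\sum_{i,j\in S}c_{ij}\le\rho\sum_\ell z_\ell^2+o(1)(z^2+z).$$

Call $\ell$ *large* if $z_\ell>z/\sqrt D$. There are at most $d\sqrt D$ large hubs, and the others contribute at most $dz^2/\sqrt D$ to $\sum_\ell z_\ell^2$. For large $\ell$, let $T_\ell$ consist of the members of $S\cap\mathcal N(\ell)$ adjacent to no other large hub. These sets are disjoint, and $|T_\ell|/M\ge z_\ell-d/\sqrt D$. Hence
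$$\sum_\ell z_\ell^2\le\sum_{\ell\text{ large}}(|T_\ell|/M)^2+\frac{dz^2+2d^2z}{\sqrt D}.$$
The component therefore contributes to (1) at least
$$(1-o(1))\Big[\frac{z^2}x-\rho\sum_{\ell\text{ large}}(|T_\ell|/M)^2-o(1)(z^2+z)\Big].$$

Now sum over components. We have $\sum z=r$ and $\sum x\le r$, so $\sum z^2/x\ge r$ by Cauchy–Schwarz. The $z^2$ error terms are absorbed because $z^2\le z^2/x$. The sets $T_\ell$ from all components are disjoint, so Lemma 3 applies to them. The saving is therefore at most $(\frac12+\frac\varepsilon4)\rho+o(1)$.

Set $\sigma_0=(1-\frac\varepsilon2)\rho$. Since $(\frac12+\varepsilon)(1-\frac\varepsilon2)>\frac12+\frac\varepsilon4$, both claims hold for a sufficiently large constant $D$. The reduction takes polynomial time. □

**Proof of Corollary 1.** Choose $\varepsilon<\gamma-\frac12$ and $\delta<(\gamma-\frac12-\varepsilon)\sigma_0$. The saving of a given partition is computable in polynomial time, so the algorithm would decide the problem of Theorem 1. Since savings are at most 1, a randomized algorithm would exceed the No bound with constant probability on Yes instances. Finally, the optimal variances in the two cases, divided by $v/r$, are separated by a constant factor. □

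**Proof of Lemma 5.** For nonempty $C$ with mean $\bar\Phi_C=\Phi(C)/|C|$, and any vector $\phi$,
$$|C|\sum_{i\in C}\|\Phi_i-\phi\|^2=B(C)+|C|^2\|\phi-\bar\Phi_C\|^2.\tag{3}$$
If $\phi$ averages $\ell=\lceil1/\varepsilon\rceil$ independent uniform members of $C$, the last term has expectation $B(C)/\ell$. So some average of $\ell$ input vectors makes (3) at most $(1+\varepsilon)B(C)$.

A *type* $\theta=(\phi,j)$ consists of one of these at most $n^\ell$ averages and a size $j\in[n]$. Minimize $\sum_{i,\theta}j\|\Phi_i-\phi\|^2X_{i\theta}$ subject to
$$0\le X_{i\theta}\le Y_\theta,\qquad\sum_iX_{i\theta}=jY_\theta,\qquad\sum_\theta X_{i\theta}=1,\qquad\sum_\theta Y_\theta\le r.$$
An optimal complete partition shows that the minimum is at most $(1+\varepsilon)(1-\sigma^*)r$.

When $Y_\theta>0$, the vector $X_{\cdot\theta}/Y_\theta$ lies in $[0,1]^n$ and has sum $j$. It is a convex combination of at most $n$ sets of size $j$: lay its coordinates end to end as intervals, and select those hit by a randomly shifted integer lattice. Multiply the coefficients by $Y_\theta$, and add the empty set to bring their total to $r$. By (3), the resulting $\sum_Cy_CB(C)$ is at most the value of the program.

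For bounded $r$, enumerate the types of the $r$ components and solve an integral transportation problem for each choice. □

**Proof of Lemma 6.** The expectations follow from independence and $\mathbb Eu_k=\mathbf 1_{V'}/N$. Changing $u_j$ changes each of $P_j$ and $F_{j+1}$ by at most $2W$. Each coordinate of $F_{j+1}$ is then divided among the later pieces and $F_{L+1}$ in unchanged proportions. □

**Proof of Lemma 7.** If $w(u)\le\tau$, then $e$ is constant and $w(P)-\tau\le w(u)-\tau\le e\le0$. Jensen's inequality gives $\mathbb E\|\Psi(P)\|^2\ge s^2\|\Psi(u)\|^2$, and all the claims follow.

If $w(u)>\tau$, then $e$ is linear, and the hypothesis gives $|e(z)|\le\|\Psi(z)\|\le\|z\|_w$. Thus $w-e$ has nonnegative coefficients, and
$$0\le w(P)-e(P)\le w(u)-e(u)=\tau.$$
Let $\zeta=\langle\Psi(P),\Psi(u)\rangle/\|\Psi(u)\|^2$, which has mean $s$. Projecting onto $\Psi(u)$ gives
$$\|\Psi(P)\|^2-e(P)^2\ge\zeta^2G_\tau(u).$$
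Since $G_\tau(u)\ge0$ and $\mathbb E\zeta^2\ge s^2$, the proof is complete. □

In the remaining proofs, Lemma 5 is applied with $\varepsilon/2$. By its last sentence, we may assume that $r$ exceeds any constant depending on $\varepsilon$. We may also assume $\hat\sigma\ge0$, since otherwise a uniformly random partition suffices.

We use two standard inequalities [4]. Suppose that changing any one of $L$ independent inputs moves $Z$ by at most $\beta$. Then $\mathbb E\|Z-\mathbb EZ\|^2\le L\beta^2$ for Euclidean $Z$ (Efron–Stein). For real $Z$, also $\mathbb P[|Z-\mathbb EZ|\ge t]\le2e^{-2t^2/(L\beta^2)}$ (McDiarmid).

**Proof of Theorem 2.** We analyze Algorithm 4.1 in four steps.

(a) *The rescaled solution.* Every vector $u$ satisfies $B(u)\le1$, and hence $w(u)\le1+\|\Psi(u)\|$. So Lemma 7 applies with $\tau=1$.

Put $b_C=\max\{1,\sqrt{B(C)}\}$ and
$$\nu=\frac1r\sum_Cy_C(b_C-1),\qquad Q=\frac1r\sum_Cy_C(b_C-1)^2.$$
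Since $b_C-1\le B(C)/4$, we have $\nu\le1/4$. The sets with $b_C>1$ have total coefficient at most $(1-\hat\sigma)r$. By Cauchy–Schwarz, $\nu^2\le(1-\hat\sigma)Q$, which implies $Q\ge4\hat\sigma\nu^2$.

From $b_C\le t_C\le b_C+w(C)/W$ we get $1\le N/r\le1+\nu+1/W$. Using also $b_C+B(C)/b_C=1+B(C)-(b_C-1)^2$, we obtain
$$G:=\sum_uy_uG_1(u)=2r-\sum_Cy_C\Big(t_C+\frac{B(C)}{t_C}\Big)\ge r\Big(\hat\sigma(1+4\nu^2)-\frac1W\Big).$$

(b) *Ideal components.* Lemma 7 gives $0\le a_k\le2$. Let $\tilde z_k=P_k+a_k\mathbf 1/r$. Then $w(\tilde z_k)=1+c+e_k$ and $\Psi(\tilde z_k)=\Psi(P_k)$. Since $\mathbb Ew(u_k)=r/N$, we have $\mathbb E\sum_ke_k=-rc$. Consequently,
$$\mathbb E\sum_kB(\tilde z_k)=r-rc^2-\sum_k\mathbb E\big[\|\Psi(P_k)\|^2-e_k^2\big]\le r-\gamma G,$$
where $\gamma=\frac1N\sum_{k\le r}s_k^2\le1$.

(c) *The constant.* The derivative of $\frac12(1-e^{-2/x})$ is at least $-e^{-2}$ for $x>0$. Thus
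$$\gamma\ge\tfrac12(1-e^{-2r/N})\ge0.432-0.136\nu-1/W.$$
For $0\le\nu\le1/4$,
$$(0.432-0.136\nu)(1+4\nu^2)\ge0.432-0.136\nu+1.59\nu^2>0.429>\tfrac37 .$$
Hence $\gamma G\ge\frac37\hat\sigma r-O(r/W)$.

(d) *Actual components.* Use the Euclidean seminorm $|z|=(w(z)^2+\|\Psi(z)\|^2)^{1/2}$. It satisfies
$$|z|\le\sqrt2\,\|z\|_w,\qquad|B(z)-B(z')|\le|z-z'|\,|z+z'|.$$
We have $\mathbb EA=rs_{r+1}\ge r/4$, and $\Delta=F_{r+1}-A\mathbf 1/r$ has mean zero. By Lemmas 6 and 7, changing one draw moves $A$ and $\Delta$ by $O(W)$. The Efron–Stein and Chebyshev inequalities give
$$\mathbb E|\Delta|=O(W\sqrt r),\qquad\mathbb P[A<r/8]=O(W^2/r).$$

If $A\ge r/8$, then $z_k-\tilde z_k=(a_k/A)\Delta$, and both vectors have weight $O(W)$. So $\sum_k|B(z_k)-B(\tilde z_k)|=O(W|\Delta|)$. If $A<r/8$, then $\sum_kB(z_k)=r$, while every $B(\tilde z_k)\ge0$. Therefore
$$\mathbb E\sum_kB(z_k)\le r-\tfrac37\hat\sigma r+O(r/W+W^2\sqrt r).$$

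In both cases $\sum_kz_k=\mathbf 1$. The quadratic form $B$ has zero diagonal, so step 5 preserves this expectation. The expected saving is at least $\frac37\hat\sigma-O(r^{-1/6})$. □

**Proof of Theorem 3.** We analyze Algorithm 4.2 in three steps.

(a) *Expected gain.* In step 2, start a new set whenever the next node does not fit. Two consecutive sets then weigh more than $W$, which gives the stated count. Hence $r\le N\le r+2r/W$. Also $|H|\le r/W$, and splitting does not increase $\sum_Cy_CB(C)$.

For $\tau\in[0,2]$, define
$$Z(\tau)=\sum_{k\le L}h_\tau(P_k)_++\sum_{i\in H}h_\tau(\{i\}).$$
We claim that $\mathbb E[h_\tau(P_k)_+\mid u_k]\ge s_k^2\,G_\tau(u_k)_+$. This is trivial if $G_\tau(u_k)\le0$. Otherwise Lemma 7 applies, and $(w(P)-\tau)_+^2\le e(P)^2$ proves the claim.

The choice of $L$ ensures $\frac1N\sum_{k\le L}s_k^2\ge\frac12$. Every singleton satisfies $h_\tau\ge(G_\tau)_+$. Thus
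$$\mathbb EZ(\tau)\ge\frac12\Big[\sum_uy_uG_\tau(u)+\sum_{i\in H}G_\tau(\{i\})\Big]\ge\frac r2(2\tau-\tau^2-1+\hat\sigma)-O(r/W).\tag{4}$$

(b) *Uniformity in $\tau$.* On sets of weight at most $W$, the function $h_\tau$ is $4W$-Lipschitz in $\|\cdot\|_w$. By Lemma 6, one draw changes $Z(\tau)$ by at most $16W^2$. Moreover, $Z$ is $2r$-Lipschitz in $\tau$. McDiarmid's inequality and a union bound over a grid of spacing $1/r$ give
$$\mathbb E\sup_{\tau\in[0,2]}|Z(\tau)-\mathbb EZ(\tau)|=O(W^2\sqrt{L\ln r})=O(r^{5/6}\ln r).\tag{5}$$

(c) *The output.* The initial total allocation is at most $r/2\le r-r_0$, so the output is feasible. The function $h_\tau(P)$ is negative exactly when $\tau<w(P)-\|\Psi(P)\|$, so step 5 has polynomially many breakpoints.

Let $\tau$ be the final value. Breaking one piece adds at most $W/\tau$ to the allocation, so the stopping rule gives
$$\tau^2\sum_kx_k\ge\tau^2(r-r_0)-2W.$$
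Unbroken pieces and singletons have $h_\tau\ge0$, while broken pieces have $h_\tau\le0$. Hence $\sum_kh_\tau(V_k)\ge Z(\tau)$.

Consider a component with allocation $x=\min\{1,w/\tau\}$. Since $mq\le w^2$,
$$B+mq\Big(\frac1x-1\Big)\le\frac{w^2}x-\|\Psi\|^2=2\tau w-\tau^2x-h_\tau .$$
Since $m\le2w$, its pilot term in (1) is at most $4\tau w/r_0$. Summing over components,
$$r(1-\sigma(\mathcal P))\le r(2\tau-\tau^2)-Z(\tau)+O(\sqrt r).$$
Now apply (4), (5) and $2\tau-\tau^2\le1$. The expected saving is at least $\frac12\hat\sigma-O(r^{-1/6}\ln r)$. □
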